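\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\dd{\mathrm{d}}
\def\BE{\mathbb{E}}
\def\BP{\mathbb{P}}
\def\BG{\mathbb{G}}
\def\CE{\mathcal{E}}
\def\CF{\mathcal{F}}
\def\CT{\mathcal{T}}
\def\CZ{\mathcal{Z}}
\def\Var{\operatorname{Var}}

\title{Efficient estimation of semi-Markov jump processes through discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of transition probabilities, cash flows and reserves for semi-Markov jump processes whose intensities are unknown functions of both time and duration, under delayed entry and right-censoring. For Lipschitz intensities, reserves computed from the occurrence/exposure rates of Poisson regression are shown to be asymptotically normal at rate $\sqrt n$ and efficient. A product-limit version of the method, on a grid so fine that the rates themselves are inconsistent, satisfies a functional central limit theorem with the efficient covariance as soon as the $L^2$-smoothness $\beta$ exceeds $1/4$. This threshold is sharp: in a four-state model the minimax risk is $n^{-\min(1/2,\,2\beta)+o(1)}$, and a single grid attains this exponent for every $\beta$ and every transition structure. Simultaneous confidence bands are obtained by half-sampling.
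\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we ask how accurately transition probabilities, cash flows and reserves can be estimated when the transition intensities are unknown functions of both time and duration. Such semi-Markov models have long been used in life insurance \cite{Hoem}. They are commonly fitted by Poisson regression, that is, by occurrence/exposure (OE) rates on a grid in the Lexis diagram \cite{Keiding}. Bladt and Lemvig \cite{BL} proved that on a square grid of mesh $\Delta$, each OE rate is asymptotically normal at rate $\sqrt{n\Delta^2}$, provided that $n\Delta^2\to\infty$ and $n\Delta^4\to0$. They raise the question of passing from rates to transition probabilities and cash flows, and suggest deducing consistency from uniform consistency of the rates. Since $\sqrt{n\Delta^2}=o(n^{1/4})$, a continuity argument of this kind cannot give the correct order of the error or a confidence interval.

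With a single time scale, the problem is classical: see \cite{AJ} for Markov processes, \cite{Gill} for time-homogeneous semi-Markov processes and \cite{Trevezas} for recent efficiency results in a finite-dimensional semi-Markov model. With two time scales, the intensities can be estimated at nonparametric rates by smoothing \cite{MU}. Another approach dispenses with the model. Occupation probabilities are then estimated by the Aalen--Johansen estimator \cite{DS}, and transition probabilities by landmarking or conditioning \cite{PS,BF}. These methods do not exploit the semi-Markov structure, and landmarking requires individuals who are followed from the landmark time to the horizon. Mao \cite{Mao} lowers the variance of the Aalen--Johansen estimator with a prespecified function of the history, and Munch et al.\ \cite{Munch} construct targeted estimators for the illness-death model from preliminary estimators that converge sufficiently fast. We are not aware of an efficient estimator for the general time-inhomogeneous semi-Markov model with recurrent transitions and delayed entry, or of a result on the smoothness that such an estimator needs.

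We prove three theorems. Theorem \ref{thm:OE} shows that for Lipschitz intensities, reserves computed from OE rates are efficient on the whole range of square grids allowed in \cite{BL}. Theorem \ref{thm:PL}, our main result, is a semi-Markov counterpart of the Aalen--Johansen theorem. A product-limit estimator, with no smoothing or bias correction, is efficient simultaneously for large classes of path functionals under $L^2$-smoothness $\beta>1/4$. This allows intensities that jump along curves in the Lexis diagram, and data in which nobody is followed for more than a small part of the horizon. For comparison, the usual requirement that nuisance functions be estimated faster than $n^{-1/4}$ corresponds to $\beta>1$ for a function of two variables. Theorem \ref{thm:minimax} shows that $1/4$ cannot be lowered by any method, and that the same estimator has the optimal exponent below the threshold.

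The key observation is that a semi-Markov process, recorded on a grid together with the interval containing its last jump, is a Markov chain up to the \emph{square} of the error of approximating its intensities (Lemma \ref{lem:markov}). The mesh can therefore be almost as small as $1/n$, while the bias is of order $\Delta^{2\beta}$. Several other ingredients are borrowed. Splitting a state by time of entry is the idea behind select tables \cite{Hoem}. Our martingale expansion of a fitted chain is related to the analysis of tabular policy evaluation by Yin and Wang \cite{YW}, and the information bound has the same form as that of Kallus and Uehara \cite{KU} in discrete time. The number $1/4$ is familiar from integral functionals in one dimension \cite{BM,Robins}. The lower bound uses moment matching, which goes back to \cite{LNS} and was applied to ratio functionals in \cite{Zeng}.

The rest of the article is arranged as follows. Section \ref{sec:smooth} specifies the model and treats Poisson regression. Section \ref{sec:rough} follows the same plan for rough intensities and the product-limit estimator, and Section \ref{sec:disc} discusses limitations and open questions. The theorems are proved in the main text. Lemmata and the corollary are proved in Appendix \ref{sec:proofs}, and Appendix \ref{sec:back} lists the standard tools.

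Throughout, $Z$ is a jump process on a finite set $\CZ$ with time horizon $[0,1]$. We write $U_t$ for the duration and $S_t=t-U_t$ for the time of the last jump, with $S_t=0$ if there has been none. Let $\varrho$ be Lebesgue measure plus a unit mass at $0$. The symbol $\iint$ denotes integration over $0\le x<t\le1$ with respect to $\varrho(\dd x)\dd t$. The grid is $t_m=m\Delta$, where $1/\Delta$ is an integer, and $I_0=\{0\}$, $I_m=(t_{m-1},t_m]$. The sample consists of $n$ iid individuals, $\Delta=\Delta_n$, and $0/0=0$. The letter $C$ denotes constants that do not depend on $n$ or $\Delta$.

\section{The model with smooth intensities}\label{sec:smooth}

\subsection{Model specification}

Let $\CE$ be the set of permitted transitions $(j,k)$, $j\neq k$. An individual has \emph{entry data} $(L,R,Z_L,S_L)$, where $0\le S_L\le L\le R\le1$. Given these data, the counting processes $N_{jk}$ of $Z$ on $(L,1]$ are such that
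\[
M_{jk}(t)=N_{jk}(t)-\int_L^t1_{(Z_{s-}=j)}\lambda_{jk}(s,S_{s-})\dd s
\]
are martingales, with $\lambda_{jk}=0$ outside $\CE$. In the usual notation, $\lambda_{jk}(t,x)=\mu_{jk}(t,t-x)$. We observe the entry data and the path on $[L,R]$.

Fix a non-absorbing state $j_0$, and let $\BP_0$ be the law of the process with intensities $\lambda$ started from $Z_0=j_0$. Our targets are
\[
\psi(F)=\BE_0[F(Z)]
\]
for bounded path functionals $F$. Let $\CT$ be the set of states with both an incoming and an outgoing permitted transition. We call $(j,x)$ \emph{live} if $j\in\CT$ and $x>0$, or if $(j,x)=(j_0,0)$. Under $\BP_0$, the pair $(Z_t,S_t)$ is live until absorption. We assume the following for some constant $K$.
\begin{enumerate}
\item[(A1)] $1/K\le\lambda_{jk}\le K$ for $(j,k)\in\CE$, and $\BP(Z_L=j,S_L\in\dd x\mid L,R)=\gamma_j(x)\varrho(\dd x)$, where $\gamma_j=\gamma_j(\cdot\mid L,R)\le K$.
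\item[(A2)] If $0\le s\le t\le1$, $t-s\le1/K$, and $A\subseteq[0,s]$ is a Borel set with $(j,x)$ live for all $x\in A$, then
\[
\BP(L\le s,\ t\le R,\ Z_s=j,\ S_s\in A)\ge\varrho(A)/K.
\]
\end{enumerate}
Define the at-risk density and the target occupation density by
\[
y_j(t,x)\varrho(\dd x)=\BP(L\le t\le R,Z_t=j,S_t\in\dd x),\qquad
p_j(t,x)\varrho(\dd x)=\BP_0(Z_t=j,S_t\in\dd x).
\]
Both are bounded by \eqref{eq:poisson}, and $y\ge1/K$ on the live set.

The setting of \cite{BL} is the case where $L=0$ and $R$ is independent of $Z$. There $y_j(t,t-u)$ is their $\partial_2p_j^{\mathtt c}(t,u)$ for $u<t$, so (A2) is a uniform version of their positivity condition. It holds for large $K$ if $\BP(R=1)>0$, $\BP(Z_0=j_0)>0$, and every state of $\CT$ can be entered directly from a state with positive initial probability.

Put $M_k=\sum_jM_{jk}$. Under $\BP_0$ we have the martingale representation
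\begin{equation}\label{eq:rep}
F(Z)-\psi(F)=\sum_k\int_0^1D_k(t)\dd M_k(t),
\end{equation}
where the \emph{sums at risk} $D_k$ are predictable and bounded by $2\sup|F|$. For $(j,k)\in\CE$, define
\[
g_{jk}(t,x)\varrho(\dd x)=\BE_0[D_k(t);Z_{t-}=j,S_{t-}\in\dd x],\qquad w_{jk}=g_{jk}/y_j.
\]
These functions are bounded and vanish outside the live set. Finally, let
\begin{equation}\label{eq:phi}
\varphi_F=\sum_{(j,k)\in\CE}\int_L^Rw_{jk}(t,S_{t-})\dd M_{jk}(t),\qquad
\Sigma(F,F')=\BE[\varphi_F\varphi_{F'}]=\sum_{(j,k)\in\CE}\iint g_{jk}g'_{jk}\frac{\lambda_{jk}}{y_j}.
\end{equation}
The factor $\lambda_{jk}/y_j$ is the local variance found in \cite{BL}.

\begin{lem}[Information bound]\label{lem:info}
In the model where the intensities and the law of the entry data are unrestricted, $\varphi_F$ is the efficient influence function for $\psi(F)$. The same holds if the law of the entry data is known.
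\end{lem}

Hence, by Lemma 25.23 of \cite{vdV}, an estimator $\psi_n$ is regular and efficient precisely when
\begin{equation}\label{eq:eff}
\sqrt n\,(\psi_n-\psi(F))=\frac1{\sqrt n}\sum_{i=1}^n\varphi_F^i+o_\BP(1).
\end{equation}

\subsection{Poisson regression for reserves}

Divide the $(t,u)$-plane into boxes $[t_{m-1},t_m)\times[t_{l-1},t_l)$. On each box, Poisson regression estimates the intensity from $j$ to $k$ by the number of observed jumps divided by the observed time spent in $j$. Denote the resulting function of $(t,x)$ by $\hat\lambda_{jk}$. Consider a present value
\begin{equation}\label{eq:pv}
F=\int_0^1b_{Z_t}(t,S_t)\dd t+c_{Z_1}(S_1)
\end{equation}
with Lipschitz functions $b_j$ and $c_j$. This includes $1_{(Z_1=k)}$. Let $\hat\psi^{\rm OE}(F)$ be the reserve $\psi(F)$ computed with $\hat\lambda$ in place of $\lambda$.

\subsection{Main results}

\begin{thm}[Efficiency (Poisson regression)]\label{thm:OE}
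Assume (A1) and (A2). Suppose that $\lambda$ is Lipschitz, and that $y$ is Lipschitz on each of the parts $x=0$ and $x>0$ of the live set. Let $F$ be given by \eqref{eq:pv}. If $n\Delta^2\to\infty$ and $n\Delta^4\to0$, then $\hat\psi^{\rm OE}(F)$ satisfies \eqref{eq:eff}. In particular,
\[
\sqrt n\,\big(\hat\psi^{\rm OE}(F)-\psi(F)\big)\overset d\longrightarrow N(0,\Sigma(F,F)).
\]
\end{thm}

We first fix some notation. A box $B$ is viewed in the $(t,x)$-plane and carries a permitted transition $(j,k)$. We suppress these indices, and integrals and norms include the sum over them. Let $|B|$ be the measure of the live part of $B$. Only boxes with $|B|>0$ are considered, and for these
\[
\eta_B:=\iint_By\ge|B|/K\ge\Delta^2/(2K).
\]
Let $E_B$ be the exposure, so that $\BE[E_B]=n\eta_B$, and let $M_B$ be the occurrence minus its compensator. The $M_B$ are uncorrelated, with $\BE[M_B^2]\le Kn\eta_B$. Write $\lambda^E_B$ and $\lambda^y_B$ for the averages of $\lambda$ over $B$ weighted by the observed exposure and by $y$, respectively. The error $h=\hat\lambda-\lambda$, which we consider only on the live set, is then
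\begin{equation}\label{eq:h}
h=M_B/E_B+(\lambda_B^E-\lambda)\quad\text{on }B.
\end{equation}

We use the filtration in which all entry data are known at time $0$. For a box in the $m$th time interval, let $E_B^\flat$ be the conditional mean of $E_B$ at time $t_{m-1}$. Let $\hat p$ be the density $p$ computed with $\hat\lambda$, and put $\lambda_j=\sum_k\lambda_{jk}$. For $t\in I_m$, a predictable substitute for $\hat p$ is
\[
p_j^\flat(t,x)=\begin{cases}\hat p_j(t_{m-1},x)\exp\big(-\int_{t_{m-1}}^t\lambda_j(s,x)\dd s\big),&x\le t_{m-1},\\ p_j(t,x),&x>t_{m-1}.\end{cases}
\]
Finally, set $r_n=\sqrt{\log n/(n\Delta)}$ and $\sigma_n=1/(\sqrt n\Delta)$. The mesh conditions say that $\sigma_n\to0$ and $\Delta=o(\sigma_n)$.

\begin{lem}\label{lem:box}
Under the assumptions of Theorem \ref{thm:OE}, we have:
\begin{enumerate}
\item With probability tending to one, for all $B$,
\[
|E_B/(n\eta_B)-1|+|E_B^\flat/(n\eta_B)-1|\le Cr_n,\qquad|\lambda_B^E-\lambda_B^y|\le C\Delta r_n.
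\]
\item $\sum_B\BE[(E_B-E_B^\flat)^2]\le Cn\Delta^2$.
\item $p^\flat\le C$ with probability tending to one, and $\|p^\flat-p\|_1=o_\BP(\sigma_n)$.
\item $\|(\hat p-p^\flat)h\|_1=o_\BP(n^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:OE}]
Let $V_j(t,x)$ be the expected value of the payments after $t$, given $(Z_t,S_t)=(j,x)$. Conditioning on the next jump shows that $V$ is Lipschitz. The sum at risk in state $(j,x)$ is the Lipschitz function $D_{jk}(t,x)=V_k(t,t)-V_j(t,x)$, and $g=pD$. By the forward equations \eqref{eq:forward}, $p$ is Lipschitz on each of $x=0$ and $x>0$, and hence so is $w$.

The law with intensities $\hat\lambda$ is absolutely continuous with respect to $\BP_0$. Taking its expectation in \eqref{eq:rep}, and then using \eqref{eq:h} and part 4 of Lemma \ref{lem:box}, we get
\[
\hat\psi^{\rm OE}(F)-\psi(F)=\iint\hat pDh
=\sum_BG_B\frac{M_B}{E_B}+\iint p^\flat D(\lambda^E-\lambda)+o_\BP(n^{-1/2}),
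\]
where $G_B=\iint_Bp^\flat D$. Call the two terms (1) and (2).

Since $|\lambda^E-\lambda|\le C\Delta$, parts 1 and 3 of the lemma give
\[
(2)=\iint w(\lambda^y-\lambda)y+o_\BP(\Delta\sigma_n)+O_\BP(\Delta r_n).
\]
Both error terms are $o_\BP(n^{-1/2})$. On each box we may subtract a constant from $w$ without changing the integral. Subtract one of its values, chosen on the line $x=0$ if the box is diagonal. The integrand is then $O(\Delta^2)$, except on the part $x>0$ of the diagonal boxes. That part has total measure $O(\Delta)$, and the integrand is $O(\Delta)$ there. Thus the integral is $O(\Delta^2)$, and $(2)=o_\BP(n^{-1/2})$.

In (1) we have $|G_B|\le C\eta_B$ with probability tending to one. Replacing $E_B$ by $E_B^\flat$ therefore costs at most
\[
\frac Cn\sum_B\frac{|M_B|}{n\eta_B}|E_B-E_B^\flat|.
\]
By the Cauchy--Schwarz inequality and part 2, this has mean at most $Cn^{-1}(n\Delta^4)^{-1/2}(n\Delta^2)^{1/2}=C\sigma_n/\sqrt n$. After the replacement, (1) is the sample mean of stochastic integrals with the predictable integrand $nG_B/E_B^\flat$.

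Let $\bar w_B=\iint_Bg/\eta_B$. With probability tending to one, the martingale $n^{-1/2}\sum_B(nG_B/E_B^\flat-\bar w_B)M_B$ has predictable variation at most
\[
\frac Kn\sum_BE_B\Big(\frac{nG_B}{E_B^\flat}-\bar w_B\Big)^2\le C\big(r_n^2+\|p^\flat-p\|_2^2\big)=o_\BP(1).
\]
It is therefore $o_\BP(1)$ by Lenglart's inequality. Finally, $\bar w$ is the best boxwise constant approximation of $w$ in $L^2(y)$, so $\iint(\bar w-w)^2y=O(\Delta)$. The It\^o isometry allows us to replace $\bar w$ by $w$, which gives \eqref{eq:eff}.
\end{proof}

\section{The model with rough intensities}\label{sec:rough}

\subsection{Model specification}

We keep (A1) and (A2) and drop all Lipschitz conditions. Let $\bar\lambda$ be obtained by averaging $\lambda$ over the sets $(I_m\times I_l)\cap\{x<t\}$. Let $\bar\gamma$ be obtained by averaging $\gamma$, extended by zero beyond $L$, over the sets $I_l$. Put
\[
\omega(\Delta)^2=\sum_{j,k}\iint(\lambda_{jk}-\bar\lambda_{jk})^2+\sum_j\BE\int(\gamma_j-\bar\gamma_j)^2\dd\varrho.
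\]
For some $\beta\in(0,1/2]$, we assume:
\begin{enumerate}
\item[(A3)] $\omega(\Delta)\le K\Delta^\beta$ for every mesh $\Delta$.
\end{enumerate}
This holds for H\"older functions of order $\beta$. It holds with $\beta=1/2$ for functions that are Lipschitz apart from jumps along finitely many rectifiable curves (for $\gamma$, at a bounded number of points). The term involving $\gamma$ vanishes when $L=0$. In this section, constants are uniform over all laws satisfying (A1)--(A3).

We also allow more general functionals. Let $Z^\Delta$ be the path that equals $Z_{t_m}$ on $[t_m,t_{m+1})$, and write $F^\Delta=F(Z^\Delta)$. We call $F$ \emph{regular} if $|F|\le1$ and $\BE_0|F-F^\Delta|\le K\Delta$ for every $\Delta$. A class $\CF$ of regular functionals is called regular if, for every $\epsilon\in(0,1)$, it is covered by at most $K\epsilon^{-K}$ brackets $[F^-,F^+]$ with regular endpoints and $\BE_0[F^+-F^-]\le\epsilon$.

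For large $K$, an example is the class of all indicators
\[
1_{(Z_s=j,\ S_s\ge x,\ Z_t=k,\ S_t\ge x')}.
\]
Indeed, $F=F^\Delta$ unless two jumps share a grid interval or a jump lies within $\Delta$ of $s,x,t$ or $x'$. To form brackets, confine each of the four parameters to $\{0\}$ or to a short interval not containing $0$, and take $F^-=0$, $F^+=1$ on paths that jump in one of these intervals. Transition probabilities given $Z_s=j$ and a range of durations are obtained from ratios of such expectations. Another example, after scaling, is the class of accumulated cash flows $\int_0^tb_{Z_s}(s)1_{(U_s>u_0)}\dd s$, $t\in[0,1]$, with bounded measurable $b$ and a waiting period $u_0$.

\subsection{Product-limit estimation}

Define $X_m=(j,l)$ if $Z_{t_m}=j$ and $S_{t_m}\in I_l$. We call $a=(j,l)$ a \emph{cell}, write $\varrho_a=\varrho(I_l)$, and say that $a$ is live if $(j,x)$ is live for $x\in I_l$. At step $m$, the sequence $X$ either stays in its cell or moves to a cell $(k,m)$. With $\chi_m=1_{(L\le t_{m-1},\,t_m\le R)}$, the initial exposure, the occurrence and their ratio are
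\[
Y_m(a)=\sum_{i=1}^n\chi_m^i1_{(X_{m-1}^i=a)},\qquad
O_m(a,k)=\sum_{i=1}^n\chi_m^i1_{(X^i_{m-1}=a,\,X_m^i=(k,m))},\qquad
\hat q_m(a,k)=\frac{O_m(a,k)}{Y_m(a)}.
\]
Let $\hat Q$ be the law of the Markov chain that starts in $(j_0,0)$ and, at step $m$, moves from $a$ to $(k,m)$ with probability $\hat q_m(a,k)$. Since $F^\Delta$ is a function of $X$, we can define
\[
\hat\psi(F)=\hat Q[F^\Delta].
\]
Thus we apply the discrete-time Aalen--Johansen estimator to the cells. Their number grows with $n$, and $X$ is in general not Markov.

\subsection{Main results}

\begin{thm}[Efficiency (product-limit estimator)]\label{thm:PL}
Assume (A1)--(A3) with $\beta>1/4$, and let $\CF$ be a regular class. Suppose that
\[
n\Delta/(\log n)^2\to\infty\quad\text{and}\quad n\Delta^{4\beta}\to0.
\]
Then $\hat\psi(F)$ satisfies \eqref{eq:eff} for every $F\in\CF$, and
\[
\sqrt n\,(\hat\psi-\psi)\overset d\longrightarrow\BG\quad\text{in }\ell^\infty(\CF),
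\]
where $\BG$ is a tight centred Gaussian process with covariance $\Sigma$.
\end{thm}

The choice $1/\Delta=\lceil n/(\log n)^3\rceil$ works for every $\beta>1/4$. The conditions force $n\Delta^2\to0$, so any given rate $\hat q_m((j,l),k)$ with $l\ge1$ is zero with probability tending to one.

The proof compares $X$ with an exact Markov chain. For $l\ge1$, $x\in I_l$ and $t>t_l$, let $\tilde\lambda(t,x)$ be the average of $\lambda(t,\cdot)$ over $I_l$. Elsewhere let $\tilde\lambda=\lambda$. Write $\tilde\BP$ for the law with intensities $\tilde\lambda$ and the original law of the entry data. Under $\tilde\BP$, the future after $t_m$ depends on the past only through $X_m$. Hence $X$ is Markov, with move probabilities
\begin{equation}\label{eq:q}
q_m((j,l),k)=\Delta\,\bar\lambda_{jk}\big|_{I_m\times I_l}+O(\Delta^2),\qquad l<m.
\end{equation}
Let $Q$ be the law of this chain started in $(j_0,0)$. The \emph{record} of an individual is $W=(L,R,(X_m)_{t_m\ge L})$, and $J(W)$ is its number of moves. The estimator uses only the observed part of the record.

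\begin{lem}[Second-order Markov property]\label{lem:markov}
Under (A1), every measurable $G$ with $|G|\le1+J$ satisfies
\[
\big|\BE[G(W)]-\tilde\BE[G(W)]\big|\le C(\omega(\Delta)^2+\Delta).
\]
\end{lem}

By maximal coupling, independently for each individual, we can attach to the sample an iid sample of records $\tilde W_i$ from $\tilde\BP$ such that
\begin{equation}\label{eq:xi}
\Xi_n:=\frac1n\sum_{i=1}^n\big(2+J(W_i)+J(\tilde W_i)\big)1_{(W_i\ne\tilde W_i)}\quad\text{satisfies}\quad\BE[\Xi_n]\le C\Delta^{2\beta}.
\end{equation}
Let $\hat Q'$ be the estimator computed from the $\tilde W_i$.

For a function $G$ of the whole sequence $X$ with $|G|\le1$, let $V_m$ be its conditional expectation under $Q$ given $X_0,\dots,X_m$. The transition probabilities define it for every history. For $H=(X_0,\dots,X_{m-1})$, put
\[
D_m(H,k)=V_m(H,(k,m))-V_m(H,X_{m-1}),\qquad g_m(a,k)=Q[D_m(H,k);X_{m-1}=a].
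\]
Let $\tilde y_m(a)=\tilde\BP(\chi_m=1,X_{m-1}=a)$, and let $w_m(a,k)=g_m(a,k)/\tilde y_m(a)$ for live $a$ and zero otherwise. The discrete counterpart of \eqref{eq:phi} is
\[
\varphi_G^\Delta(W)=\sum_{m,k}w_m(X_{m-1},k)\xi_m(k),\qquad
\xi_m(k)=\chi_m\big(1_{(X_m=(k,m))}-q_m(X_{m-1},k)\big).
\]
We say that a bound holds \emph{with high probability} if, for every $A$, its constant can be chosen so that it fails with probability at most $n^{-A}$ for large $n$. The next two lemmata assume (A1)--(A3), with any $\beta\in(0,1/2]$, together with $\Delta\to0$ and $n\Delta/(\log n)^2\to\infty$.

\begin{lem}[Linearization and stability]\label{lem:lin}
For each $G$ with $|G|\le1$, with high probability and with constants independent of $G$,
\begin{equation}\label{eq:lin}
\Big|\hat Q'[G]-Q[G]-\frac1n\sum_{i=1}^n\varphi_G^\Delta(\tilde W_i)\Big|\le\frac{C\log n}{n\sqrt\Delta}.
\end{equation}
Moreover, $\sup_{|G|\le1}|\hat Q[G]-\hat Q'[G]|\le C\Xi_n$ with high probability.
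\end{lem}

\begin{lem}\label{lem:if}
Under $\tilde\BP$, the variable $\varphi_G^\Delta$ is centred and linear in $G$, with $|\varphi_G^\Delta|\le C(1+J)$ and $\tilde\BE[(\varphi_G^\Delta)^2]\le CQ[G^2]$. For regular $F$, we have $\varphi^\Delta_{F^\Delta}(\tilde W_1)-\varphi_F^1\to0$ in $L^2$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:PL}]
Apply Lemma \ref{lem:markov} with $L=0$, $R=1$ and $Z_0=j_0$. For regular $F$, it gives $|Q[F^\Delta]-\psi(F)|\le C\Delta^{2\beta}$. Put $\BG_n(F)=n^{-1/2}\sum_i\varphi^\Delta_{F^\Delta}(\tilde W_i)$. By Lemma \ref{lem:lin}, with high probability,
\begin{equation}\label{eq:main}
\big|\sqrt n(\hat\psi(F)-\psi(F))-\BG_n(F)\big|\le C\Big(\sqrt n\,\Xi_n+\sqrt n\,\Delta^{2\beta}+\frac{\log n}{\sqrt{n\Delta}}\Big).
\end{equation}
The right-hand side is $o_\BP(1)$ by \eqref{eq:xi}. The differences $\varphi^\Delta_{F^\Delta}(\tilde W_i)-\varphi^i_F$ are iid and centred, and their variance tends to zero by Lemma \ref{lem:if}. This proves \eqref{eq:eff}, and hence convergence of the finite-dimensional distributions.

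For tightness, let $\CF_n$ consist of the endpoints of the brackets for $\epsilon=1/n$, discarding brackets that do not meet $\CF$. It has polynomially many elements, so \eqref{eq:main} holds simultaneously on $\CF_n$ with high probability. Since $\hat Q$ is a positive measure, $\hat\psi(F^-)\le\hat\psi(F)\le\hat\psi(F^+)$, while $\sqrt n(\psi(F^+)-\psi(F^-))\le n^{-1/2}$. It therefore suffices to prove asymptotic equicontinuity of $\BG_n$ on $\CF_n$ for the $L^2(\BP_0)$-distance $d$.

By Lemmata \ref{lem:markov} and \ref{lem:if}, the variance of $\BG_n(F)-\BG_n(F')$ is at most $C(d(F,F')^2+n^{-1/2})$. Since $J$ has Poisson tails, we may discard the summands with $J>\log n$ and recentre. With probability tending to one, this changes $\BG_n$ by $o(1)$ uniformly. Bernstein's inequality then gives, for $z=O(\log n)$,
\[
\BP\Big(|\BG_n(F)-\BG_n(F')|>C\big(d(F,F')+n^{-1/4}\big)\sqrt z\Big)\le2e^{-z}.
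\]
For $2^{-i}\ge n^{-1/4}$, the bracketing condition provides a $2^{-i}$-net of $\CF_n$ with at most $e^{Ci}$ points. Chain along these nets, taking $z$ to be a large multiple of $i$ at level $i$, and a large multiple of $\log n$ for the last link to $\CF_n$. For small $\delta$, a union bound yields
\[
\sup_{d(F,F')\le\delta}|\BG_n(F)-\BG_n(F')|\le C\delta\sqrt{\log(1/\delta)}+o(1)
\]
with probability at least $1-\delta-o(1)$. This completes the proof.
\end{proof}

Confidence bands can be computed without estimating $\Sigma$.

\begin{cor}[Confidence bands]\label{cor:band}
In Theorem \ref{thm:PL}, let $\CF$ be countable with $\Sigma(F,F)>0$ for some $F$. Recompute the estimator, on the same grid, from a fixed number $b$ of independently and uniformly drawn subsamples of size $\lfloor n/2\rfloor$. Let $T_{(1)}\le\dots\le T_{(b)}$ be the ordered distances in $\ell^\infty(\CF)$ from these estimators to $\hat\psi$. Then, for $1\le r\le b$,
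\[
\BP\big(|\hat\psi(F)-\psi(F)|\le T_{(r)}\text{ for all }F\in\CF\big)\to\frac r{b+1}.
\]
The same holds for $\hat\psi^{\rm OE}$ and $\CF=\{F\}$ in the setting of Theorem \ref{thm:OE}.
\end{cor}

We now show that the threshold $1/4$ belongs to the problem and not to the estimator.

\begin{thm}[Minimax exponent]\label{thm:minimax}
Let $\beta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Take $1/\Delta=\lceil n/(\log n)^3\rceil$. For every law satisfying (A1)--(A3) and every regular $F$,
\[
\BE|\hat\psi(F)-\psi(F)|\le C\Big(n^{-1/2}+\big((\log n)^3/n\big)^{2\beta}\Big).
\]
\item[(ii)] Let $\CE=\{(1,3),(2,3),(3,4)\}$, $j_0=1$ and $F=1_{(Z_1=4)}$, and let $K$ exceed a sufficiently large absolute constant. For every $\epsilon>0$ there is $c>0$ such that, for large $n$,
\[
\inf_{\psi_n}\sup\BE|\psi_n-\psi(F)|\ge c\max\big(n^{-1/2},n^{-2\beta-\epsilon}\big),
\]
where the infimum is over all estimators and the supremum is over the laws satisfying (A1)--(A3). This holds even if $(L,R)$ is independent of $Z$ and the laws of $(L,R)$ and $Z_0$ are known.
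\end{enumerate}
\end{thm}

\begin{proof}
The bound \eqref{eq:main} is valid for every $\beta$. Part (i) follows from it, \eqref{eq:xi} and $\BE[\BG_n(F)^2]\le C$, since $|\hat\psi-\psi|\le2$ on the exceptional event.

For (ii), let $Z_0$ be uniform on $\{1,2\}$. Independently of $Z$, let $[L,R]$ equal $[0,2/3]$ or $[1/3,1]$ with equal probability. Suppose first that $\beta<1/2$, and put $\delta=n^{-1-\epsilon}$ and $\nu=\lfloor\delta^{2\beta-1}/3\rfloor$. Given $\theta\in[0,1/2]^\nu$, define $\vartheta$ to be $\theta_l$ on the left half and $-\theta_l$ on the right half of the block $((l-1)\delta,l\delta]$ for $l\le\nu$, and zero elsewhere. All blocks lie in $[0,1/3]$. We specify the intensities as the hazards of the following exit time densities from states 1, 2 and 3:
\[
f_1(t)=\frac12,\qquad f_2(t)=\frac{1+\vartheta(t)}2,\qquad
f_3(t\mid x)=\begin{cases}1/2,&x<t\le2/3,\\ 1/(2+\vartheta(x)),&\max(x,2/3)<t\le1.\end{cases}
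\]

\emph{The assumptions hold.} These densities and their survival functions are bounded away from zero, which gives (A1). State 3 is entered with density $(2+\vartheta)/4$, and every interval of length at most $1/3$ lies in one of the two windows, which gives (A2). The functions $\lambda$ and $\gamma$ are uniformly Lipschitz between the points where an argument equals $1/3$, $2/3$ or a discontinuity of $\vartheta$. There are at most $2\nu+1$ such discontinuities, all in $[0,\nu\delta]$. Hence
\[
\omega(\Delta)^2\le C\big(\nu\min(\Delta,\delta)+\Delta\big)\le C\big(\nu\delta^{1-2\beta}\Delta^{2\beta}+\Delta\big)\le C\Delta^{2\beta}.
\]

\emph{Each observation has a density that is affine in a single $\theta_l$.} Recall that $\vartheta$ integrates to zero over every block. In the first window, $\theta$ enters only through the factor $1+\vartheta(x)$ for a jump from 2 to 3 at time $x$. In the second window, it does not enter if $Z_L\in\{1,2\}$. If $Z_L=3$ and $S_L=x$, the density is a constant times
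\[
(2+\vartheta(x))f_3(t\mid x)\qquad\text{or}\qquad(2+\vartheta(x))\Big(\frac23+\frac x2\Big)-\frac13,
\]
according to whether there is an exit at $t$ or no exit. Both expressions are affine in $\vartheta(x)$. If $Z_L=4$ and $S_L=x$, the density is a constant times $\int_0^x(2+\vartheta)$. In every case only the block containing $x$ matters, and we say that the observation is attached to that block. The probability of being attached to a given block is at most $C\delta$.

\emph{Two indistinguishable priors.} Choose an integer $d$ with $\epsilon d>1$. Place the masses $2^{-d}\binom{d+1}i$ at the points $i/(2d+2)$, $0\le i\le d+1$. The even and the odd values of $i$ define two probability measures. The difference between their integrals of a function is a multiple of its $(d+1)$th finite difference, so their first $d$ moments agree. Draw the $\theta_l$ independently from one measure or the other. The two mixture densities of the sample then agree wherever no block has more than $d$ attached observations. Their total variation distance is at most
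\[
\nu(Cn\delta)^{d+1}\le C^{d+1}n^{1-\epsilon d}\to0.
\]

\emph{The targets are separated.} For a constant $c_0$ that does not depend on $\theta$,
\[
\psi(F)=\frac12\int_0^1\int_x^1f_3(t\mid x)\dd t\,\dd x=c_0+\frac\delta3\sum_{l=1}^\nu\frac1{4-\theta_l^2}.
\]
All derivatives of $1/(4-\theta^2)$ are positive on $(0,1/2)$, so its $(d+1)$th finite difference is nonzero. The two prior means of $\psi(F)$ therefore differ by $c_d\nu\delta$ with $c_d>0$. The prior standard deviations are $O(\delta\sqrt\nu)=o(\nu\delta)$. An estimator with maximal risk $o(\nu\delta)$ along a subsequence would thus separate the two mixtures, which is impossible. Hence the minimax risk is at least $c\delta^{2\beta}\ge cn^{-2\beta-\epsilon}$.

For the bound $cn^{-1/2}$, which also covers $\beta=1/2$, take $\vartheta=0$ and compare $f_1=1/2$ with $f_1=1/2+n^{-1/2}$. The targets differ by $n^{-1/2}/4$, and the $\chi^2$-divergence for one individual is $O(1/n)$. The usual two-point argument finishes the proof.
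\end{proof}

\section{Discussion and further work}\label{sec:disc}

We have shown that a second time scale slows down the estimation of transition rates, but not that of the probabilities and reserves computed from them. Poisson regression is already efficient for smooth intensities. Grouping by time of entry and multiplying the empirical probabilities gives efficiency down to a smoothness threshold that no method can improve.

Several questions remain. Theorem \ref{thm:minimax} determines the exponent, but not the subpolynomial factors for $\beta\le1/4$. Its lower bound uses delayed entry in an essential way, since under independent right-censoring alone the complete paths already give the rate $\sqrt n$. We do not claim that $n\Delta^2\to\infty$ is necessary in Theorem \ref{thm:OE}. Efficiency refers to the usual model in which the entry data carry no information about the intensities. If a delayed entry time is known to be independent of $Z$, the entry states are informative and the bound may be smaller.

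It would also be useful to allow intensities and at-risk densities that vanish. For instance, (A2) fails near time zero in a model with recovery if nobody is initially disabled. Censoring that depends on the path after entry, and a data-driven choice of cells in finite samples, are further natural problems.

\appendix

\section{Additional proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:info}]
For bounded functions $u_{jk}$, the submodel $\lambda_{jk}(1+su_{jk})$ has score $\sum\int_L^Ru_{jk}(t,S_{t-})\dd M_{jk}$ at $s=0$. Differentiating the likelihood under $\BP_0$, and using \eqref{eq:rep} and the It\^o isometry, we get
\[
\frac{\dd\psi(F)}{\dd s}\Big|_{s=0}=\BE_0\Big[F\sum\int_0^1u_{jk}\dd M_{jk}\Big]=\sum\iint g_{jk}u_{jk}\lambda_{jk}=\BE\Big[\varphi_F\sum\int_L^Ru_{jk}\dd M_{jk}\Big].
\]
The target does not depend on the law of the entry data, and $\varphi_F$ has conditional mean zero given these data. Thus $\varphi_F$ is a gradient. It is also the score for $u=w$, so it is the canonical gradient.
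\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:box}]
Both $E_B$ and $E_B^\flat$ are sums of $n$ iid variables in $[0,\Delta]$ with mean $\eta_B$. Also, $E_B(\lambda_B^E-\lambda_B^y)$ is a sum of iid centred variables, each bounded by $C\Delta$ times the individual exposure. Bernstein's inequality and a union bound give part 1.

Given the past at $t_{m-1}$, the exposures of an individual in the boxes of the $m$th time interval are known unless there is a jump in $I_m$. A jump has conditional probability $O(\Delta)$ and changes these exposures by $O(\Delta)$ in total. Their conditional variances thus sum to $O(\Delta^3)$. Summing over individuals and over $m$ gives part 2.

For the remaining parts we work on the event of part 1. Put $\zeta=M_B/(n\eta_B)$ on the live part of $B$. Then $|h-\zeta|\le C(r_n|\zeta|+\Delta)$, and $\BE[\zeta^2]\le C\sigma_n^2$ pointwise. Consequently,
\begin{equation}\label{eq:hz}
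\|h\|_2=O_\BP(\sigma_n),\qquad\|h-\zeta\|_2=o_\BP(\sigma_n).
\end{equation}
Let $\Theta_m=(n\Delta)^{-1}\sum|M_B|$, where the sum is over the boxes of the $m$th time interval. There are $O(1/\Delta)$ such boxes and their $\eta_B$ sum to $O(\Delta)$, so $\BE[\Theta_m]\le C\sigma_n$. An individual with $N_m$ jumps in $I_m$ changes $\sum|M_B|$ by at most $N_m+C\Delta$. The Efron--Stein inequality therefore gives $\Var(\Theta_m)\le C/(n\Delta)$. Since $n\Delta^2\to\infty$, Chebyshev's inequality and a union bound show that $\max_m\Theta_m=o_\BP(1)$. Every section of the live part of $B$ in either coordinate has measure at most $2|B|/\Delta$, and so
\begin{equation}\label{eq:sections}
\sup_t\int|h(t,x)|\varrho(\dd x)+\sup_{m,x}\int_{I_m}|h(t,x)|\dd t=o_\BP(1).
\end{equation}

The forward equations for $p$ and the entry densities $e_k$ are
\begin{equation}\label{eq:forward}
p_j(t,x)=e_j(x)\exp\Big(-\int_x^t\lambda_j(s,x)\dd s\Big),\qquad
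e_k(t)=\sum_j\int p_j(t,x)\lambda_{jk}(t,x)\varrho(\dd x)\quad(t>0),
\end{equation}
with $e_j(0)=1_{(j=j_0)}$. They also hold with hats. As $\hat p(t,\cdot)$ has total mass one, \eqref{eq:sections} gives $\sup\hat e\le C+o_\BP(1)\sup\hat e$. The supremum is finite, so $\hat p\le C$ and $p^\flat\le C$ with probability tending to one. Subtracting the two sets of equations gives
\begin{equation}\label{eq:diff}
|\hat p-p|(t,x)\le|\hat e-e|(x)+C\Big|\int_x^th(s,x)\dd s\Big|,\qquad
|\hat e-e|(t)\le C\int|\hat p-p|\dd\varrho+\Big|\int\hat ph\,\dd\varrho\Big|.
\end{equation}
By Gronwall's inequality and \eqref{eq:sections}, both $\sup|\hat e-e|$ and $\|\hat p-p\|_2$ are $o_\BP(1)$. A second application of Gronwall's inequality gives
\[
\|\hat p-p\|_1\le C\Big(\int_0^1\Big|\int ph\,\dd\varrho\Big|\dd t+\iint\Big|\int_x^th(s,x)\dd s\Big|+\|\hat p-p\|_2\|h\|_2\Big).
\]
The last term is $o_\BP(\sigma_n)$. In the first two we may replace $h$ by $\zeta$, by \eqref{eq:hz}. Since the $M_B$ are uncorrelated, both inner integrals then have second moment $O(1/(n\Delta))=o(\sigma_n^2)$. Hence $\|\hat p-p\|_1=o_\BP(\sigma_n)$.

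Let $t\in I_m$. For $x\le t_{m-1}$ we have $|\hat p-p^\flat|(t,x)\le C\int_{I_m}|h(s,x)|\dd s$. The remaining region $x>t_{m-1}$ has total measure $O(\Delta)$, and there $|\hat p-p^\flat|=o_\BP(1)$ uniformly, by \eqref{eq:sections} and \eqref{eq:diff}. Thus $\|\hat p-p^\flat\|_1=O_\BP(\Delta)=o_\BP(\sigma_n)$, which proves part 3. The same two bounds give
\[
\|(\hat p-p^\flat)h\|_1\le C\Delta\|h\|_2^2+o_\BP(1)O_\BP(\Delta\sigma_n)=o_\BP(n^{-1/2}),
\]
because $\Delta\sigma_n=n^{-1/2}$. This is part 4.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:markov}]
We condition on $(L,R)$ and change the intensities for one interval of entry times at a time. Let $\lambda^{(l)}$ equal $\lambda$ for $x\le t_l$ and $\tilde\lambda$ for $x>t_l$. Then $\lambda^{(0)}=\tilde\lambda$ and $\lambda^{(1/\Delta)}=\lambda$. Put
\[
\alpha(x)=\sum_{j,k}\int_x^1|\lambda_{jk}-\tilde\lambda_{jk}|(t,x)\dd t,\qquad
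\kappa(t)=\sum_{j,k}\int_{[0,t)}|\lambda_{jk}-\bar\lambda_{jk}|(t,x)\varrho(\dd x).
\]
Since $\tilde\lambda$ is a finer orthogonal projection of $\lambda$ than $\bar\lambda$, both functions have norm at most $C\omega(\Delta)$ in $L^2[0,1]$.

Fix $l\ge1$ and let $s=\max(t_l,L)$. Both $\lambda^{(l)}$ and $\lambda^{(l-1)}$ agree with $\lambda$ up to time $s$. They also give the same future unless $(Z_s,S_s)=(j,x)$ with $x\in I_l$. In that case they differ only in the hazard vector on $(s,1]$ that ends the current sojourn. It is $f_x=(\lambda_{jk}(\cdot,x))_k$ in the first case, and its average $\bar f=\Delta^{-1}\int_{I_l}f_x\dd x$ in the second. For a hazard vector $f$, the conditional mean of $G$ at time $s$ is
\[
\Psi(f)=\sum_k\int_s^1f_k(t)e^{-\int_s^t\sum_if_i}\,v_k(t)\dd t+e^{-\int_s^1\sum_if_i}\,v_0.
\]
Here $v_k(t)$ is the conditional mean given an exit to $k$ at $t$, and $v_0$ is the value if there is no exit. These quantities depend on $j$ and on the part $H$ of the record before $t_l$, but \emph{not on $x$}. They are bounded by $C(1+J(H))$.

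On bounded subsets of $L^1$, the first two derivatives of $\Psi$ are therefore bounded by $C(1+J(H))$. The linear term in its expansion at $\bar f$ integrates to zero over $x\in I_l$. Hence, for any function $e$ on $I_l$ and any constant $\bar e\in[0,K]$,
\begin{equation}\label{eq:second}
\Big|\int_{I_l}e(x)\big(\Psi(f_x)-\Psi(\bar f)\big)\dd x\Big|\le C(1+J(H))\int_{I_l}\big(\alpha^2+|e-\bar e|\alpha\big)\dd x.
\end{equation}
We use this to bound the difference between the means of $G$ under $\lambda^{(l)}$ and $\lambda^{(l-1)}$.

If $L\ge t_l$, then $H$ is empty, and we take $e=\gamma_j$ and $\bar e=\bar\gamma_j$.

If $L\le t_{l-1}$, condition on the past at $t_{l-1}$, with current state $(i,x')$. The conditional density of $(Z_s,S_s)$ at $(j,x)$ is $e(x)=\lambda_{ij}(x,x')+O(\Delta)$, since any other jump in $I_l$ has probability $O(\Delta)$. Take $\bar e=\bar\lambda_{ij}(x,x')$, which is constant in $x\in I_l$. By \eqref{eq:poisson}, the mean of the right-hand side of \eqref{eq:second} is at most $C\int_{I_l}(\alpha^2+(\kappa+\Delta)\alpha)\dd x$.

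The case $t_{l-1}<L<t_l$ occurs for at most one $l$. Then $H$ is empty and $S_s\in I_l$ has probability $O(\Delta)$, so the difference is $O(\Delta)$.

Summing over $l$, averaging over $(L,R)$ and applying the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
The chains $Q$, $\hat Q$ and $\hat Q'$ remain in live cells until absorption, and all move probabilities vanish in absorbing cells. Sums at step $m$ therefore run over live cells $a=(j,l)$ with $l<m$. For these, $\sum_a\varrho_a\le C$. Primes refer to the sample $(\tilde W_i)$. Recall that $r_n=\sqrt{\log n/(n\Delta)}\to0$.

\emph{Step 1: risk sets.} Let $A=\{\chi_m=1,X_{m-1}=a\}$. The likelihood ratio $\Lambda=\dd\BP/\dd\tilde\BP$ of a path with $N$ jumps is at most $CK^{2N}$. By (A2), the Cauchy--Schwarz inequality and \eqref{eq:poisson},
\[
(\varrho_a/K)^2\le\BP(A)^2\le\tilde\BP(A)\,\BE[\Lambda;A]\le C\varrho_a\tilde\BP(A).
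\]
Together with \eqref{eq:poisson}, this gives
\begin{equation}\label{eq:ytilde}
\varrho_a/C\le\tilde y_m(a)\le C\varrho_a.
\end{equation}
Each individual leaves $a$ at most once, and visits it with probability $O(\varrho_a)$. Bernstein's inequality now shows that with high probability, for all $m$ and $a$,
\begin{equation}\label{eq:good}
\Big|\frac{Y'_m(a)}{n\tilde y_m(a)}-1\Big|\le Cr_n,\qquad Y_m(a)\ge n\varrho_a/C,\qquad\sum_{m,k}\hat q_m(a,k)\le C.
\end{equation}

\emph{Step 2: a martingale bound.} Let the coefficients $u_m(a,k)$ be determined by the windows of the $\tilde W_i$ and their records up to step $m-1$. Then
\[
T(u)=\sum_{m,a,k}u_m(a,k)\big(O'_m(a,k)-Y'_m(a)q_m(a,k)\big)
\]
is a martingale sum if, within each step, we reveal the individuals one at a time. Let $b$ and $v$ be deterministic. Since $q\le C\Delta$, Freedman's inequality shows that with high probability,
\begin{equation}\label{eq:T}
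\max|u|\le b\ \text{ and }\ \Delta\sum_{m,a,k}Y'_m(a)u_m(a,k)^2\le v\quad\text{imply}\quad|T(u)|\le C\big(\sqrt{v\log n}+b\log n\big).
\end{equation}

\emph{Step 3: no cell receives too much mass.} Choose $C_0\ge1$ with $q\le C_0\Delta$. We claim that with high probability,
\begin{equation}\label{eq:mass}
\hat Q'(X_m=a)\le2C_0\varrho_a\quad\text{for all $m$ and all live $a$}.
\end{equation}
This holds at $m=0$. The mass of an existing cell cannot increase, so the induction step concerns only the new cells $(k,m)$. Their mass is at most $C_0\Delta+T(u)$, where $u_m(a,k)=\hat Q'(X_{m-1}=a)/Y'_m(a)$ for this $m$ and $k$, and $u=0$ otherwise. Under the induction hypothesis and \eqref{eq:good}, we may take $b=C/n$ and $v=C\Delta/n$ in \eqref{eq:T}. This gives $|T(u)|\le C\Delta r_n\le C_0\Delta$ for large $n$. A union bound proves the claim.

\emph{Step 4: the coefficients concentrate.} Put $\hat g_m(a,k)=\hat Q'[D_m(H,k);X_{m-1}=a]$, which uses only the data up to step $m-1$. Telescoping gives the exact identity
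\begin{equation}\label{eq:tele}
\hat Q'[G]-Q[G]=\sum_m\hat Q'[V_m-V_{m-1}]=\sum_{m,a,k}\hat g_m(a,k)(\hat q'_m-q_m)(a,k)=T(\hat g/Y')
\end{equation}
on the event \eqref{eq:good}. By \eqref{eq:mass}, the bound \eqref{eq:T} applies to it with
\begin{equation}\label{eq:bv}
b=\frac Cn,\qquad v=\frac{C\Delta}n\sum_{m,a}\varrho_a\max\{D_m(H,k)^2:k\in\CZ,\ H\text{ ends in }a\}.
\end{equation}
Now fix $m$, $a=(j,l)$ and $k$. Apply \eqref{eq:tele} and \eqref{eq:bv} to the functional $G^*=\frac12D_m(H,k)1_{(X_{m-1}=a)}$, whose estimation error is $\frac12(\hat g_m-g_m)(a,k)$.

Suppose that $l\ge1$. The functional $G^*$ vanishes unless there is a move at step $l$, which has conditional probability $O(\Delta)$. Its sums at risk are therefore $O(\Delta)$ before step $l$. At step $l$ they are bounded. After step $l$ they are bounded and vanish outside the cell $a$. Thus
\[
v\le\frac{C\Delta}n\big(\Delta^{-1}\Delta^2+1+\Delta^{-1}\Delta\big)\le\frac{C\Delta}n.
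\]
If $l=0$, we simply use $v\le C/n$. In both cases, with high probability,
\begin{equation}\label{eq:gconc}
|\hat g_m(a,k)-g_m(a,k)|\le C\varrho_ar_n\quad\text{for all }m,a,k.
\end{equation}

\emph{Step 5: linearization.} By \eqref{eq:tele}, the left-hand side of \eqref{eq:lin} is $|T(u)|$ with $u=\hat g/Y'-g/(n\tilde y)$. Since $|g_m(a,k)|\le C\varrho_a$, the bounds \eqref{eq:ytilde}, \eqref{eq:good} and \eqref{eq:gconc} give $|u|\le Cr_n/n$. Apply \eqref{eq:T} with $b=Cr_n/n$ and $v=Cr_n^2/n$. The result is $|T(u)|\le Cr_n\sqrt{\log n/n}$, which is \eqref{eq:lin}.

\emph{Step 6: stability.} Telescope as in \eqref{eq:tele}, now with conditional expectations under $\hat Q$. For $|G|\le1$, using \eqref{eq:good} and \eqref{eq:mass},
\begin{align*}
|\hat Q[G]-\hat Q'[G]|&\le2\sum_{m,a,k}\hat Q'(X_{m-1}=a)\,|\hat q_m-\hat q'_m|(a,k)\\
&\le\frac Cn\sum_{m,a,k}\Big(|O_m-O'_m|(a,k)+\hat q_m(a,k)\,|Y_m-Y'_m|(a)\Big).
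\end{align*}
Only individuals with $W_i\ne\tilde W_i$ contribute. Such an individual contributes at most $J(W_i)+J(\tilde W_i)$ to the first part of the sum. Its two records visit at most $2+J(W_i)+J(\tilde W_i)$ cells. By \eqref{eq:good}, each visit contributes at most $C$ to the second part, however long it lasts. The total is at most $C\Xi_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:if}]
Centring and linearity are clear. By \eqref{eq:ytilde}, the $w_m$ are uniformly bounded, so $|\varphi_G^\Delta|\le C(1+J)$. For a vector $u=(u_k)$, let $\Var_{m,a}(u)$ be the variance of $\sum_ku_k1_{(X_m=(k,m))}$ under $Q$, given $X_{m-1}=a$. This is a convex quadratic form, and $Q(X_{m-1}=a)\le C\tilde y_m(a)$. Jensen's inequality therefore gives
\[
\tilde\BE[(\varphi_G^\Delta)^2]=\sum_{m,a}\frac{\Var_{m,a}(g_m(a,\cdot))}{\tilde y_m(a)}
\le C\sum_mQ\big[\Var_{m,X_{m-1}}(D_m(H,\cdot))\big]=C\Var_Q(G).
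\]

For the convergence we need an approximation that holds under both $\BP$ and $\BP_0$. Let $A_m(k)$ be uniformly bounded and known at time $t_{m-1}$, and put $A_k(t)=\chi_mA_m(k)$ on $I_m$. Then
\begin{equation}\label{eq:approx}
\sum_{m,k}A_m(k)\xi_m(k)-\sum_k\int A_k(t)\dd M_k(t)\to0\quad\text{in }L^2.
\end{equation}
Indeed, by \eqref{eq:q}, the difference for a path with $N$ jumps is at most a constant times
\[
N1_{(\text{two jumps share a grid interval})}+\Delta(1+N)+\sum_k\int_L^1|\lambda_{Z_tk}-\bar\lambda_{Z_tk}|(t,S_t)\dd t.
\]
Each term tends to zero in $L^2$, by Poisson domination and (A3).

Take $G=F^\Delta$. For every path, $G-Q[G]=\sum_{m,k}D_m(H,k)\xi_m(k)$ when the window is $[0,1]$. By regularity and Lemma \ref{lem:markov}, the left-hand side tends to $F-\psi(F)$ in $L^2(\BP_0)$. Comparing \eqref{eq:approx} with \eqref{eq:rep}, and using the It\^o isometry and the lower bound in (A1), we get for $(j,k)\in\CE$
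\begin{equation}\label{eq:Dconv}
\sum_m\int_{I_m}\BE_0\big[(D_m(H,k)-D_k(t))^2;Z_{t-}=j\big]\dd t\to0.
\end{equation}
It follows that
\begin{equation}\label{eq:gconv}
\sum_m\int_{I_m}\sum_{l<m}\Big|g_m((j,l),k)-\int_{I_l}g_{jk}(t,x)\varrho(\dd x)\Big|\dd t\to0.
\end{equation}
To see this, make three replacements in the definition of $g_m$. Replacing $Q$ by $\BP_0$ costs $O(\Delta^{2\beta})$ in total, by Lemma \ref{lem:markov}. Replacing $X_{m-1}$ by the cell of $(Z_{t-},S_{t-})$ costs $O(\Delta)$. Replacing $D_m(H,k)$ by $D_k(t)$ costs $o(1)$, by \eqref{eq:Dconv}.

The analogue of \eqref{eq:gconv} holds for $\tilde y_m$ and $y_j$. This follows from the first two replacements, with $\tilde\BP$ and $\BP$, because $\chi_m$ differs from $1_{(L\le t\le R)}$ only on a set of times of length at most $2\Delta$. Now, the averages of an integrable function over the sets $I_l$ converge to that function in $L^1$. Hence $g_m(a,k)/\varrho_a$ and $\tilde y_m(a)/\varrho_a$, viewed as step functions on the sets $I_m\times I_l$, converge in $L^1$ to $g_{jk}$ and $y_j$. By \eqref{eq:ytilde} and boundedness, their ratio $w_m(a,k)$ converges to $w_{jk}$ in $L^2$ on the live set.

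Apply \eqref{eq:approx} under $\BP$ with $A_m(k)=w_m(X_{m-1},k)$. The cell $X_{m-1}$ differs from that of $(Z_{t-},S_{t-})$ with probability $O(\Delta)$, and $y$ is bounded. The It\^o isometry therefore gives $\varphi^\Delta_{F^\Delta}(W_1)\to\varphi_F^1$ in $L^2$. Finally, we may replace $W_1$ by $\tilde W_1$, since they differ with probability $o(1)$ and the fourth moments are bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
The subsamples are chosen independently of the data, so the relevant theorem applies to each of them. Let $\hat\psi^a$ be the estimator from subsample $a$, and let $s_i^a$ be $1$ if individual $i$ belongs to it and $-1$ otherwise. Then $\sqrt n(\hat\psi^a-\hat\psi)$ is asymptotically tight, and
\[
\sqrt n\big(\hat\psi^a(F)-\hat\psi(F)\big)=n^{-1/2}\sum_is_i^a\varphi_F^i+o_\BP(1).
\]
We have $n^{-1}\sum_is_i^a\to0$, and $n^{-1}\sum_is_i^as_i^{a'}\to0$ in probability for $a\neq a'$. By Lindeberg's theorem, applied conditionally on the signs, these $b$ processes and $\sqrt n(\hat\psi-\psi)$ converge jointly to $b+1$ independent copies of $\BG$.

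By \cite{Tsirelson}, the law of $\sup|\BG|$ has no atom except possibly at the left endpoint of its support. For a tight centred Gaussian process this endpoint is zero, which is not an atom because some variance is positive. The rank of one supremum among the $b+1$ is therefore uniform in the limit, and the claim follows.
\end{proof}

\section{Background on counting processes}\label{sec:back}

We collect the standard facts used above. For the likelihood of a counting process, the It\^o isometry and martingale representation, see Chapter II of \cite{ABGK}. The integrands in \eqref{eq:rep} are the jump sizes of a martingale bounded by $\sup|F|$, so they can be chosen to be bounded by $2\sup|F|$. From Lenglart's inequality we need only that a sequence of locally square integrable martingales, started at zero, tends to zero in probability if its predictable variations do.

\emph{Poisson domination.} A process whose intensities are bounded by $K$ can be constructed by thinning a Poisson process of rate $K|\CZ|$ that is independent of the entry data. Its number $N$ of jumps on $(L,1]$ thus has Poisson tails. An interval of length $\Delta$ contains a jump with conditional probability $O(\Delta)$, and two jumps with conditional probability $O(\Delta^2)$. Moreover, $S_t$ is either $S_L$ or a point of the Poisson process. Together with $\gamma\le K$, this gives, for each $c\ge1$ and every Borel set $A$,
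\begin{equation}\label{eq:poisson}
\BE\big[c^N1_{(S_t\in A)}\mid L,R\big]\le C_c\,\varrho(A)\qquad\text{on }\{L\le t\}.
\end{equation}

\emph{Freedman's inequality} \cite{Freedman}. If $T$ is a sum of martingale differences bounded by $b$, with total conditional variance $V$, then
\[
\BP(|T|\ge z,\ V\le v)\le2\exp\Big(-\frac{z^2}{2(v+bz)}\Big).
\]
For independent summands, this is the form of Bernstein's inequality that we use. Unbounded predictable coefficients, as in \eqref{eq:T}, are handled by replacing $u$ with $u1_{(|u|\le b)}$.

\emph{The Efron--Stein inequality.} If $\Theta$ is a square integrable function of $n$ independent variables, and $\Theta^{(i)}$ is obtained by replacing the $i$th variable with an independent copy, then $\Var(\Theta)\le\frac12\sum_i\BE[(\Theta-\Theta^{(i)})^2]$.

\end{document}
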